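# Ordinal Classification with Singular Label Noise: A Dichotomy for Distribution-Free Single-Index Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask which kinds of label noise allow an ordinal linear classifier to be learned in polynomial time, with no margin and no assumption on the input distribution. The clean label is an unknown monotone function of an unknown linear score, and it passes through a noise matrix before it is observed. Existing methods invert this matrix. We show that invertibility is not necessary, and we give the exact condition: no row may be a mixture of the different rows on one side of it. Under this condition, a polynomial-time algorithm exists and does not need to know the matrix. In every other case, learning is hard under the continuous learning-with-errors assumption. The characterization extends to infinitely many clean labels, that is, to single-index models. For binary observations, a piecewise monotone link is learnable exactly when it is monotone or two-valued. In particular, every monotone single-index model with a bounded response is learnable in polynomial time, without a Lipschitz condition or a bound on the weights.

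## 1 Introduction

Labels are often recorded incorrectly. In the random classification noise (RCN) model [1], the observed label is drawn from the row of a noise matrix indexed by the clean label. For two classes the computational picture is complete: halfspaces are learnable in polynomial time under every input distribution whenever the two rows differ [2].

With more classes, the rows can be distinct while the matrix is singular. This happens whenever the observations are coarser than the classes. The classifier is then still identifiable from polynomially many examples, but the known correction methods [3], [4], [5], [6] require the noise to be invertible. Diakonikolas et al. [7] showed that the difficulty is real. They proved a superpolynomial statistical query lower bound for three-class linear classifiers, using a matrix in which one row is a mixture of the others. These results leave open which singular matrices permit efficient learning.

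Here we answer this question for every noise matrix when the classes are ordered. An ordinal linear classifier cuts one linear score at several thresholds. It is a standard model for ratings and grades [8], and its existing noise correction also relies on inversion [9]. We prove that it is efficiently learnable if and only if no row is a mixture of the different rows before it, or of those after it. For example, the singular matrix

$$
\begin{pmatrix}0.6&0.4&0\\0.3&0.4&0.3\\0&0.4&0.6\end{pmatrix}
$$

is tractable, but it becomes intractable when its last two rows are exchanged. The positive half of the result is unconditional. The negative half uses a standard lattice-based assumption.

Our characterization also covers a continuum of clean labels. Its simplest special case appears to be new: a regression function $u(w\cdot x)$, with $u:\mathbb R\to[0,1]$ unknown and nondecreasing, can be learned in time polynomial in the dimension, the bit length of the inputs and the inverse accuracy. The distribution-free algorithms we know for this problem [10], [11], [12], and for the related monotonic noise model [13], [14], depend polynomially on an inverse margin or on the Lipschitz constant of $u$ times the size of $w$. These quantities can be exponentially large or infinite.

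### 1.1 Related Works

Our condition is an ordered version of the irreducibility conditions under which noise rates are identifiable [15]. Liu and Tao [16] showed for two classes that the noisy posterior is bounded below by a noise rate and attains it where the clean posterior vanishes. We use this extremality to handle two-valued links.

The algorithm combines two known tools. The first is outlier removal, due to Blum et al. [2] and sharpened by Dunagan and Vempala [17]. The second is boosting by splitting and merging cells, due to Mansour and McAllester [18] and adapted to noise and to regression in [19] and [10]. The new ingredient is the proof that a useful split always exists (Lemmas 2–4).

For hardness, we use rejection sampling from the continuous learning-with-errors (CLWE) problem of Bruna et al. [20]. Related reductions show that halfspaces are hard to learn with Massart or adversarial noise [21], [22]. The idea of hiding several classes behind a class whose row is their mixture comes from [7].

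Under Gaussian inputs, the complexity of single-index models is governed by the generative exponent [23], and multiclass problems with partial labels are studied in [24]. We make no distributional assumption.

Section 2 defines the problem, and Section 3 introduces the condition. Section 4 gives the algorithm, and Section 5 gives the hardness result. Section 6 specializes both to noise matrices and to binary labels. The proofs are collected in Section 7, and Section 8 concludes.

## 2 Problem Setup

Let $X$ have an arbitrary distribution on the points of $\mathbb Z^d$ whose coordinates are at most $2^B$ in absolute value, where $d,B\ge2$. Let $\mathcal Y\subseteq\mathbb R$ be the set of clean labels and $\Delta_m$ the set of probability vectors on the observed labels $[m]=\{1,\dots,m\}$. A *link* is a map $g:\mathcal Y\to\Delta_m$. The clean label $Y$ and the noisy label $\hat Y$ are given by

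$$
Y=u(w\cdot X),\qquad P(\hat Y=a\mid X)=g_a(Y),
$$

where $w\in\mathbb R^d$ and the nondecreasing function $u:\mathbb R\to\mathcal Y$ are unknown. When $\mathcal Y=[k]$, this is an ordinal linear classifier under RCN, and $g(1),\dots,g(k)$ are the rows of the noise matrix.

We write $\eta(x)=g(u(w\cdot x))$ for the noisy posterior and $\|\cdot\|$ for the Euclidean norm. We call $g$ *efficiently learnable* if some algorithm, given independent copies of $(X,\hat Y)$, runs in time $\mathrm{poly}(d,B,1/\epsilon)$ and with probability at least $9/10$ returns an efficiently computable $\hat\eta$ such that

$$
E\|\hat\eta(X)-\eta(X)\|^2\le\epsilon .
$$

This must hold for every $w$, every $u$ and every distribution of $X$. Section 6 relates this goal to recovering $Y$.

We need one regularity condition. A link has *order at most $r$* if, for every $a\in[m]$ and $c\in\mathbb R$, the function $g_a-c$ changes sign at most $r$ times, zeros being ignored. Every noise matrix with $k$ rows has order at most $k-1$. Every link whose coordinates have finitely many monotone pieces has finite order.

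## 3 One-Sided Irreducibility

For a finitely supported distribution $\nu$ on $\mathcal Y$, let $\mathrm{Var}_\nu\, g=E_\nu\|g-E_\nu g\|^2$. This is at most $1$. We say that $\nu$ is *on one side of $y$* if its support lies in $(-\infty,y]$ or in $[y,\infty)$.

**Definition 1.** A link $g$ is *one-sidedly irreducible* if there are constants $\kappa\in(0,1]$ and $q\ge1$ such that

$$
\|E_\nu g-g(y)\|\ \ge\ \kappa\,(\mathrm{Var}_\nu\, g)^q \tag{1}
$$

for every $y\in\mathcal Y$ and every finitely supported $\nu$ on one side of $y$.

In words, the noise on a clean label cannot be imitated by a nontrivial mixture of smaller labels, or by one of larger labels. It may be imitated by a mixture that uses both sides. For this reason the condition allows matrices of rank two with arbitrarily many distinct rows.

## 4 Learning by Trimming and Splitting

Throughout this section, $g$ has order at most $r$ and satisfies (1). Set $D=m4^{mr+1}$, and let $M\le(d+1)^D$ be the number of monomials of degree at most $D$. Fix a sample of size $N$. For a subsample $S$, let $E_S$ be the average over $S$, and let

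$$
V(S)=E_S\|\eta-E_S\eta\|^2 .
$$

Our aim is to partition the sample into cells on which $V$ is small.

### 4.1 Trimming

Let $\Gamma\ge2$. We call $S$ *$\Gamma$-trimmed* if every polynomial $p$ of degree at most $D$ satisfies

$$
\max_S p^2\le\Gamma\,E_Sp^2 .
$$

This implies

$$
E_S|p|\ge\Gamma^{-1}\max_S|p|. \tag{2}
$$

The first lemma is a form of outlier removal [2], [17].

**Lemma 1.** *Let $\tau\in(0,1/2)$, $R_0=M\lceil 2M\ln(NM4^{DB})+2\rceil$ and $\Gamma=2MR_0/\tau$. Given a nonempty subsample $C$, one can compute in polynomial time a $\Gamma$-trimmed $S\subseteq C$ with $|S|\ge(1-\tau)|C|$. The set $S$ is cut out of $C$ by at most $R_0$ polynomial inequalities of degree at most $2D$.*

### 4.2 Finding a Correlated Polynomial

Let $S$ be $\Gamma$-trimmed with $V(S)>0$, and let $c=E_S\eta$. Define

$$
\alpha=\max\Big\{\|E_S[p\,(\eta-c)]\|\ :\ \deg p\le D,\ \max_S|p|\le1\Big\}.
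$$

We need $\alpha$ to be at least inverse polynomial. Polynomial approximation of $\eta$ does not give this, because $u$ may vary on many exponentially different scales. We instead derive two consequences of a small $\alpha$. Below, $C_1$ depends only on $m$ and $r$.

The first consequence is that the average of the posterior is nearly attained at a single point.

**Lemma 2.** *Some $x^*\in S$ satisfies $\|\eta(x^*)-c\|\le\Gamma^{C_1}\alpha$.*

The second is that the score can be cut without changing the average on either side.

**Lemma 3.** *Some threshold on $w\cdot x$ divides $S$ into two nonempty parts $S_-$ and $S_+$ with $\|E_{S_\pm}\eta-c\|\le\Gamma^{C_1}\alpha$.*

One of these parts lies entirely on one side of $x^*$, and its mixture imitates $\eta(x^*)$. By (1), that part is almost pure. It then contains a point to which the same argument applies, so the other part is almost pure as well. This gives the key estimate.

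**Lemma 4.** *There is a constant $C_2=C_2(m,r,q)$ such that $\alpha\ge(\kappa V(S)/\Gamma)^{C_2}$.*

### 4.3 The Algorithm

Set $\tau=\epsilon/16$, take $\Gamma$ from Lemma 1, and let

$$
\gamma=\frac{(\kappa\epsilon/(8\Gamma))^{C_2}}{12\sqrt{M\Gamma}},\qquad
\omega=\gamma\sqrt{\frac{\epsilon}{16m}} .
$$

The algorithm maintains a partition of the input space, starting with a single cell. For a cell $C$, let $|C|$ be its number of sample points and $\bar y_C\in\Delta_m$ the frequencies of their noisy labels. The potential of the partition is

$$
\Phi=\sum_C\frac{|C|}{N}\,\|\bar y_C\|^2\in[0,1].
$$

Each round has four steps.

1. In every cell $C$, compute $S$ by Lemma 1. Compute an orthogonal basis $p_1,p_2,\dots$ of the polynomials of degree at most $D$, restricted to $S$.
2. The *candidates* in $C$ are the set $S$ and the sets $S\cap\{p_l>s\}$ for $s\in\mathbb R$. Among those that divide the sample points of $C$ nontrivially, choose the split that increases $\Phi$ the most, if there is one.
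3. If these splits together increase $\Phi$ by less than $\epsilon\gamma^2/8$, stop without making them. Output $\hat\eta=\bar y_C$ on each cell $C$.
4. Otherwise make all the splits. Then merge the cells whose vectors $\bar y_C$ lie in the same cube of a grid of side $\omega$.

**Theorem 1.** *Every one-sidedly irreducible link of finite order is efficiently learnable. The algorithm above uses $(dB/(\kappa\epsilon))^{C}$ time and examples, where $C$ depends only on $m$, $r$ and $q$. It needs no information about $g$ other than $m$, $r$, $q$ and $\kappa$.*

## 5 Hardness of the Remaining Links

A CLWE sample with hidden unit vector $v\in\mathbb R^n$ and noise level $\beta$ is a pair $(G,\zeta)$ with

$$
G\sim N(0,I_n),\qquad \zeta=(\sqrt n\,v\cdot G+e)\bmod1,\qquad e\sim N(0,\beta^2).
$$

A *null* sample has $\zeta$ uniform on $[0,1)$ and independent of $G$. As usual, samples are read to polynomially many bits.

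**Assumption 1.** For every constant $C>0$, with $\beta=n^{-C}$ and $v$ uniformly random, no polynomial-size circuit family distinguishes CLWE samples from null samples with advantage $1/2$ for infinitely many $n$.

Bruna et al. [20] gave a polynomial-time quantum reduction to this distinguishing problem from approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors.

**Theorem 2.** *Under Assumption 1, a link that is not one-sidedly irreducible is not efficiently learnable, even by an algorithm that knows the link.*

Under Assumption 1, Theorems 1 and 2 therefore give the dichotomy: **a link of finite order is efficiently learnable if and only if it is one-sidedly irreducible.**

## 6 Noise Matrices and Binary Labels

For a noise matrix, the condition can be checked by linear programming.

**Corollary 1.** *Let $H$ be a noise matrix with rows $h_1,\dots,h_k$. Suppose that, for every $i$,*

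$$
h_i\notin\mathrm{conv}\{h_j:j<i,\ h_j\ne h_i\}\ \cup\ \mathrm{conv}\{h_j:j>i,\ h_j\ne h_i\}. \tag{3}
$$

*Then $H$ is efficiently learnable. If (3) fails for some $i$, then under Assumption 1 it is not. When the rows are known and distinct, the same dichotomy holds for predicting the clean label with error probability at most $\epsilon$.*

**Remark 1.** Condition (3) holds whenever some real-valued score of the noisy label has a mean that increases strictly with the clean label. It is strictly more general than this. The rows

$$
\tfrac12(1,1,0,0),\quad\tfrac12(0,0,1,1),\quad\tfrac12(1,0,1,0),\quad\tfrac12(0,1,0,1)
$$

are the vertices of a square, so they satisfy (3). Since $h_1+h_2=h_3+h_4$, no score has a strictly increasing mean.

For binary observations, the answer is more explicit.

**Corollary 2.** *Let $m=2$ and let $g$ have finite order. If $g_1$ is monotone or takes at most two values, then $g$ is efficiently learnable. Otherwise, under Assumption 1, it is not.*

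*In particular, suppose that a response in $[0,1]$ has conditional mean $u(w\cdot X)$ for an arbitrary nondecreasing $u$. Then this mean can be learned to squared error $\epsilon$ in time $(dB/\epsilon)^{O(1)}$, with an absolute constant in the exponent.*

**Remark 2.** Suppose that the labels of a halfspace are flipped with a probability that is at most $1/2$ and does not increase with the distance from the boundary. The noisy posterior is then monotone in the score. Thresholding the estimate of Corollary 2 at $1/2$ gives excess classification error at most $2\sqrt\epsilon$, with no margin assumption.

## 7 Proof

### 7.1 Proof of Lemma 1

Let $\phi(x)\in\mathbb Z^M$ be the vector of monomials of degree at most $D$, and let $\Lambda=\Gamma/2$. Start with $S=C$. In each round, compute

$$
\Sigma_S=\sum_{x\in S}\phi(x)\phi(x)^\top,\qquad \lambda(x)=\phi(x)^\top\Sigma_S^{+}\phi(x),
$$

where $\Sigma_S^+$ is the pseudoinverse. Delete $T=\{x\in S:\lambda(x)>\Lambda/|C|\}$, and stop if $\sum_{x\in T}\lambda(x)\le1/2$. Since $\sum_{x\in S}\lambda(x)=\mathrm{rank}\,\Sigma_S\le M$, each round deletes at most $M|C|/\Lambda$ points.

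Consider a round that does not stop. Either the rank of $\Sigma_S$ falls, or the product of its nonzero eigenvalues is multiplied by at most $\exp(-\sum_T\lambda)<e^{-1/2}$. Up to sign, this product is a coefficient of the characteristic polynomial of an integer matrix. It therefore lies between $1$ and $(NM4^{DB})^M$. It follows that there are at most $R_0$ rounds, and at most $R_0M|C|/\Lambda=\tau|C|$ points are deleted.

In the last round, $\Sigma_{S\setminus T}\succeq\Sigma_S/2$. For $x\in S\setminus T$ and $\deg p\le D$, the Cauchy–Schwarz inequality gives

$$
p(x)^2\le\lambda(x)\sum_Sp^2\le\frac{2\Lambda}{|C|}\sum_{S\setminus T}p^2\le\Gamma\,E_{S\setminus T}\,p^2 .
$$

Each round imposes one polynomial inequality of degree at most $2D$. ∎

### 7.2 Proof of Lemma 2

We first fix notation that is also used in Section 7.3. Since $V(S)>0$, the score $w\cdot x$ is not constant on $S$. Let $t$ be its increasing affine rescaling with $E_St=0$ and $\max_S|t|=1$.

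For each $a\in[m]$, the function $\eta_a-c_a$ depends only on $t$ and changes sign at most $r$ times. Hence there is a set $R_a\subset(-1,1)$ of at most $r$ points such that

$$
F_a\cdot(\eta_a-c_a),\qquad\text{where } F_a=\prod_{\theta\in R_a}(t-\theta),
$$

is nonnegative on all of $S$ or nonpositive on all of $S$. We choose the sets $R_a$ disjoint from one another and from the values of $t$ on $S$. Let $R$ be their union and $\ell=|R|$. Then $1\le\ell\le mr$.

If $Q$ is $F_a$ times the square of a polynomial and $\deg Q\le D$, the definition of $\alpha$ gives

$$
E_S\big[|Q|\,|\eta_a-c_a|\big]\le\alpha\max_S|Q|. \tag{4}
$$

We now construct such polynomials, one for each $a$, that are all close to their maximum at the same point. Let $t_0$ be a value of $t$ on $S$ that is farthest from $R$, and let $\delta>0$ be its distance from $R$. List $R$ as $\theta_1,\dots,\theta_\ell$ so that the distances $L_j=|t_0-\theta_j|\ge\delta$ are nondecreasing. Define

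$$
Q_a=\prod_{j=1}^{\ell}\Big(\frac{t-\theta_j}{L_j}\Big)^{e_{j}},\qquad e_j=4^j+1_{\theta_j\in R_a}.
$$

This polynomial is $F_a$ times a square. Its degree is at most $D/m$, and $|Q_a(t_0)|=1$.

Take any point of $S$. It is within $\delta$ of some $\theta_j$. For every $i$,

$$
|t-\theta_i|\le\delta+L_j+L_i\le3\max(L_i,L_j).
$$

Thus $|t-\theta_i|/L_i$ is at most $3$ for $i>j$, at most $3L_j/\delta$ for $i<j$, and at most $\delta/L_j\le1$ for $i=j$. Because $\sum_{i<j}e_i\le4^j\le e_j$, the $j$th factor cancels all the powers of $L_j/\delta$. Therefore

$$
\max_S|Q_a|\le3^{D/m}.
$$

Let $Q=\prod_aQ_a$. Then $\deg Q\le D$ and $|Q(t_0)|=1$, so (2) gives $E_S|Q|\ge1/\Gamma$. Applying (4) to $Q_a$ and bounding the other factors of $Q$ gives

$$
E_S\big[|Q|\,|\eta_a-c_a|\big]\le3^D\alpha .
$$

We sum over $a$ and divide by $E_S|Q|$. The average of $\|\eta-c\|$ with weights $|Q|$ is then at most $m3^D\Gamma\alpha$, so some point of $S$ satisfies this bound. Since $\Gamma\ge2$, the lemma follows. ∎

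### 7.3 Proof of Lemma 3

By (2), $E_S|t|\ge1/\Gamma$. As $E_St=0$ and $|t|\le1$, each of the events $t>1/(4\Gamma)$ and $t<-1/(4\Gamma)$ has probability at least $1/(4\Gamma)$ on $S$.

Choose $s$ with $|s|\le1/(4\Gamma)$ at distance at least $\delta_1=1/(8\ell\Gamma)$ from $R$. Such a point exists because the excluded intervals have total length at most $1/(4\Gamma)$. Let $S_-=\{t\le s\}$ and $S_+=\{t>s\}$. Each has probability at least $1/(4\Gamma)$.

Define

$$
A_-=\prod_{\theta\in R,\ \theta<s}(t-\theta),\qquad A_+=\prod_{\theta\in R,\ \theta>s}(t-\theta),\qquad P=A_-A_+ .
$$

Consider the identity

$$
1=\prod_{\theta,\theta'\in R:\ \theta<s<\theta'}\frac{(t-\theta)-(t-\theta')}{\theta'-\theta}.
$$

Each term of its expansion selects one member of every pair $(\theta,\theta')$. If some $\theta$ is never selected, then every $\theta'$ is. So each term is divisible by $A_-$ or by $A_+$. This also holds when one of these products is empty. Collecting terms gives

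$$
1=U_-A_-+U_+A_+ ,
$$

where both summands have degree at most $\ell^2\le D$, and $|U_\pm|\le(2/\delta_1)^{\ell^2}$ on $[-1,1]$.

Let $p=U_-A_-$ and $K=(2/\delta_1)^{2\ell^2}$. On $S_-$ we have $|A_+|\ge\delta_1^\ell$, so $|p|\le K|P|$. On $S_+$ we have $|A_-|\ge\delta_1^\ell$, so $|1-p|=|U_+A_+|\le K|P|$. Thus

$$
|1_{S_+}-p|\le K|P|\le2^\ell K\quad\text{on }S .
$$

Every factor of $P$ is at most $2$ in absolute value. Applying (4) to $F_a$ therefore gives $E_S[|P|\,|\eta_a-c_a|]\le2^\ell\alpha$. Consequently,

$$
\|E_S[1_{S_+}(\eta-c)]\|\le\alpha\max_S|p|+K\,m2^\ell\alpha\le3m2^\ell K\alpha .
$$

The same bound holds for $S_-$, because $E_S(\eta-c)=0$. Dividing by the probabilities of the two parts gives

$$
\|E_{S_\pm}\eta-c\|\le12m2^\ell K\Gamma\alpha ,
$$

which is at most $\Gamma^{C_1}\alpha$ for a suitable $C_1(m,r)$. ∎

### 7.4 Proof of Lemma 4

Write $\Delta=\Gamma^{C_1}\alpha$, $c_\pm=E_{S_\pm}\eta$ and $V_\pm=V(S_\pm)$. By symmetry, assume that $x^*\in S_-$.

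All clean labels on $S_+$ are at least the clean label of $x^*$. By (1) and Lemmas 2 and 3,

$$
\kappa V_+^q\le\|c_+-\eta(x^*)\|\le2\Delta .
$$

Some $x'\in S_+$ has $\|\eta(x')-c_+\|\le\sqrt{V_+}$. All clean labels on $S_-$ are at most that of $x'$, so

$$
\kappa V_-^q\le\|c_--\eta(x')\|\le2\Delta+\sqrt{V_+}.
$$

Let $z=2\Delta/\kappa$, and suppose first that $z\le1$. The two inequalities give $V_+\le z^{1/q}$ and $V_-\le(2/\kappa)z^{1/(2q^2)}$. By the decomposition of variance,

$$
V(S)\le\max(V_-,V_+)+\Delta^2\le\frac3\kappa\,z^{1/(2q^2)}.
$$

The resulting bound on $V(S)$ is trivially true when $z>1$. In both cases,

$$
\alpha\ge\frac\kappa2\,\Gamma^{-C_1}\Big(\frac{\kappa V(S)}3\Big)^{2q^2}.
$$

Since $\kappa\le1$, $V(S)\le1$ and $\Gamma\ge2$, this has the claimed form. ∎

### 7.5 Proof of Theorem 1

*A good candidate exists.* Suppose that $V(C)\ge\epsilon/4$. Since

$$
V(C)\le E_C\|\eta-E_S\eta\|^2\le V(S)+2\tau,
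$$

we have $V(S)\ge\epsilon/8$. Let $c_C=E_C\eta$. Either the constant $1$ or a polynomial attaining $\alpha$ is a polynomial $p$ with $E_Sp^2\le1$ and $\|E_S[p(\eta-c_C)]\|\ge\alpha/2$.

Normalize the basis so that $E_Sp_l^2=1$. This does not change the candidates. Expanding $p$ shows that some $p_l$ satisfies $\|E_S[p_l(\eta-c_C)]\|\ge\alpha/(2\sqrt M)$. On $S$ we have $|p_l|\le\sqrt\Gamma$, and hence

$$
p_l=-\sqrt\Gamma+\int_{-\sqrt\Gamma}^{\sqrt\Gamma}1_{p_l>s}\,ds .
$$

So some candidate $A$ has $\|E_S[1_A(\eta-c_C)]\|\ge\alpha/(6\sqrt{M\Gamma})$. Using $|S|\ge|C|/2$ and Lemma 4, we obtain

$$
\|\mathrm{Cov}_C(1_A,\eta)\|\ge\gamma . \tag{5}
$$

*The number of rounds.* After merging, there are at most $W=(1+1/\omega)^m$ cells. Merging lowers $\Phi$ by at most $m\omega^2=\epsilon\gamma^2/16$. Each completed round thus raises $\Phi$ by at least $\epsilon\gamma^2/16$, and there are at most $T_0=1+16/(\epsilon\gamma^2)$ rounds.

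*Sampling error.* Every cell and every candidate is computed by a Boolean circuit of size $L=O(T_0WR_0)$ from at most $L$ polynomial inequalities of degree at most $2D$. The class $\mathcal A$ of all such sets has at most

$$
\Pi=(N+1)^{L(d+1)^{2D}}L^{O(L)}
$$

traces on $N$ points. Fix a function $\psi(x,\hat y)$ with $|\psi|\le1$. By the standard uniform convergence bound [25], with probability at least $1-\delta$ the sample mean of $1_A\psi$ is within $O(\sqrt{\ln(\Pi/\delta)/N})$ of its expectation for all $A\in\mathcal A$.

Apply this to the functions $1$, $\|\eta\|^2$, $\eta_a$ and $1_{\hat y=a}-\eta_a$. Let $\xi=\epsilon\gamma/(32W)$, and let $e_a$ be the $a$th unit vector. For fixed $m,r,q$, both $L$ and $1/\xi$ are polynomial in $d$, $B$, $1/\kappa$, $1/\epsilon$ and $\ln N$. A polynomial $N$ therefore ensures the following with probability at least $9/10$, for all $A\in\mathcal A$ and $c'\in\Delta_m$:

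- (a) the sample mean of $1_A(e_{\hat Y}-\eta)$ has norm at most $\xi$;
- (b) the sample mean of $1_A\|\eta-c'\|^2$ is within $\xi$ of its expectation.

We assume (a) and (b) from now on.

*The stopping rule.* Suppose that $\sum_C(|C|/N)V(C)>\epsilon/2$. Cells with $|C|/N<\epsilon/(8W)$ have total mass at most $\epsilon/8$. Since $V\le1$, the other cells with $V(C)\ge\epsilon/4$ have total mass at least $\epsilon/8$. In each of them, (5) and (a) give a candidate with

$$
\|\mathrm{Cov}_C(1_A,e_{\hat Y})\|\ge\gamma-2\xi\cdot\frac{8W}{\epsilon}=\frac\gamma2 .
$$

If $A$ contains a fraction $\pi$ of the sample points of $C$, this split raises $\Phi$ by

$$
\frac{|C|}{N}\cdot\frac{\|\mathrm{Cov}_C(1_A,e_{\hat Y})\|^2}{\pi(1-\pi)}\ge\frac{|C|}{N}\,\gamma^2 .
$$

The total increase is at least $\epsilon\gamma^2/8$, so the algorithm does not stop.

Hence $\sum_C(|C|/N)V(C)\le\epsilon/2$ when it stops. By (a), replacing $E_C\eta$ with $\bar y_C$ in every cell adds at most $\sqrt2\,W\xi$ to the empirical squared error. By (b), passing to the expectation adds at most $W\xi$. The total is less than $\epsilon$.

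The thresholds $\gamma$ and $\omega$ may be rounded down to rationals. Each round then consists of rational linear algebra and sorting on the original sample, so the running time is polynomial. ∎

### 7.6 Proof of Theorem 2

Suppose that $g$ is not one-sidedly irreducible and has an efficient learner. We will run the learner with $d=n^2$, $B=3n$ and $\epsilon=n^{-2}$, and test its output on $n^4$ further examples. Let $n^{C_0}$ bound the total number of examples. Put

$$
\rho=n^{-C_0-2},\qquad \beta=\rho/n .
$$

*Choosing a mixture.* For each integer $i\ge4$, condition (1) fails with $\kappa=i^{-i}$ and $q=i$. So there are $y$ and $\nu$ on one side of $y$ with $\|E_\nu g-g(y)\|<(\sigma/i)^i$, where $\sigma=\mathrm{Var}_\nu\, g>0$. For $n=\lceil i/\sigma\rceil$, we have $n\ge i$ and $(\sigma/i)^i\le(2/n)^i\le n^{-i/2}$. Thus for infinitely many $n$ there are $y$ and $\nu$ with

$$
\mathrm{Var}_\nu\, g\ge1/n,\qquad \|c-g(y)\|\le\rho,\qquad\text{where }c=E_\nu g .
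$$

Fix a large such $n$. By Carathéodory's theorem applied to $(g,\|g\|^2)$, we may assume that $\nu$ has $b\le m+2$ atoms. We treat the case $y_1<\dots<y_b\le y$. The other case follows by reversing the order of the atoms and negating the score.

*The reduction.* Let $\rho_j=10^j\rho$. One example is generated as follows.

1. Draw $j$ with probability $\nu(y_j)$.
2. Take the first unused sample $(G,\zeta)$ with $\zeta\in[\rho_j,\rho_j+\rho)$.
3. Draw $\lambda$ with $\ln\lambda$ uniform on $[0,1]$, and set $X'=\lambda G$.
4. Let $\bar X=\lfloor2^nX'\rfloor$. Output $X=\bar X\bar X^\top$ and $\hat Y\sim g(y_j)$.

For null samples, $X$ is independent of $j$. Hence $\hat Y\sim c$ is independent of $X$.

*The distribution for CLWE samples.* Let $f$ be the density of $N(0,n)$, and let

$$
a(s)=P\big((s+e)\bmod1\in[0,\rho)\big).
$$

The function $a$ has period $1$ and integral $\rho$ over a period. Given $j$, the variable $s=\sqrt n\,v\cdot G-\rho_j$ has density proportional to $f(s+\rho_j)a(s)$. The component $G_\perp$ orthogonal to $v$ is an independent standard Gaussian, and

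$$
X'=\lambda\big((s+\rho_j)v/\sqrt n+G_\perp\big).
$$

For large $n$ and every $s$, we have $\sum_{i\in\mathbb Z}f(s+i)\in[1/2,2]$ and $\sum_{i\in\mathbb Z}|f'(s+i)|\le1$. The acceptance probability in Step 2 therefore lies in $[\rho/2,2\rho]$, and $n/\rho$ trials suffice except with probability $e^{-\Omega(n)}$. Moreover,

$$
\int|f(s+\rho_j)-f(s)|\,a(s)\,ds\le\rho_j\rho .
$$

We make four changes to the distribution of an example and record their cost in total variation distance.

1. Draw $s$ independently of $j$, with density proportional to $f(s)a(s)$. By the last display, this costs $O(\rho)$.
2. When $|s|\ge1/2$, replace $X'$ by $\lambda(sv/\sqrt n+G_\perp)$. To bound the cost, put $\chi=1+\rho_j/s=1+O(\rho)$. The original vector is $\lambda\chi\,(sv/\sqrt n+G_\perp/\chi)$. Given $s$ and $j$, the independent variables $\lambda\chi$ and $G_\perp/\chi$ are within $O(\rho)$ and $O(n\rho)$ of $\lambda$ and $G_\perp$, respectively. The cost is $O(n\rho)$.
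3. When $|s|\ge1/2$, the vector $X'$ no longer depends on $j$, so the noisy label has law $c$. Replace this law by $g(y)$. The cost is $O(\rho)$.
4. Condition on $s\in\mathbb Z+[-\rho,2\rho]$ and $\|X'\|\le n$. Since $\beta=\rho/n$, Gaussian tail bounds show that this costs $e^{-\Omega(n)}$.

Over all $n^{C_0}$ examples, the total cost is $O(1/n)$.

*The modified distribution is a valid instance.* If $|s|<1/2$, then $\sqrt n\,|v\cdot X'|\in[0.9\rho_j,4\rho_j]$ and $\hat Y\sim g(y_j)$. Otherwise $\sqrt n\,|v\cdot X'|\ge1/2$ and $\hat Y\sim g(y)$. The quantity

$$
Z=2^{-n}\sqrt n\,|v\cdot\bar X|
$$

differs from $\sqrt n\,|v\cdot X'|$ by at most $n2^{-n}$. Hence the thresholds $5\rho_1<\dots<5\rho_b$ on $Z$ separate the clean labels $y_1,\dots,y_b,y$ in this order. Finally, $Z^2$ is a linear function of $X$, and the entries of $X$ are integers of absolute value at most $2^{3n}$.

*The test.* After the first change,

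$$
P(|s|<1/2)\ge\frac{f(1/2)\rho}{2\rho}\ge\frac1{6\sqrt n}.
$$

The modified instance therefore satisfies $E\|\eta-c\|^2\ge n^{-3/2}/6-e^{-\Omega(n)}$.

Run the learner within its time bound and clip its output to $[0,1]^m$. On the test examples, estimate

$$
E\|e_{\hat Y}-c\|^2-E\|e_{\hat Y}-\hat\eta(X)\|^2 .
$$

On the modified instance, this equals $E\|\eta-c\|^2-E\|\eta-\hat\eta\|^2$, which is at least $n^{-3/2}/7$ when the learner succeeds. For null samples it is at most $0$. By Hoeffding's inequality, $n^4$ examples estimate it to within $n^{-3/2}/20$ with probability $1-o(1)$. Comparing the estimate with $n^{-3/2}/14$ distinguishes the two cases with advantage $9/10-o(1)$. This contradicts Assumption 1. ∎

### 7.7 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Suppose that (3) holds. Let $\kappa_0\in(0,1]$ be a lower bound on the distance from each $h_i$ to each of its nonempty hulls in (3). Let $\nu$ be on one side of $i$, and let $\pi$ be the mass it gives to rows different from $h_i$. Then

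$$
\|E_\nu h-h_i\|\ge\kappa_0\pi,\qquad \mathrm{Var}_\nu\, h\le E_\nu\|h-h_i\|^2\le2\pi .
$$

So (1) holds with $\kappa=\kappa_0/2$ and $q=1$, and Theorem 1 applies.

If (3) fails, some $\nu$ on one side of $i$ has mean $h_i$ and positive variance. Then (1) fails for all $\kappa$ and $q$, and Theorem 2 applies.

Now let the rows be known, with minimum distance $\delta_0>0$. Predicting the index of the row nearest to $\hat\eta(x)$ has error probability at most $4\epsilon/\delta_0^2$, by Markov's inequality. Conversely, a predictor $\hat f$ of the clean label with error probability $\epsilon$ gives the estimate $h_{\hat f(x)}$ of $\eta$, whose squared error is at most $2\epsilon$. ∎

**Proof of Corollary 2.** Let $\nu$ be on one side of $y$. If $g_1$ is monotone, then $g_1-g_1(y)$ does not change sign on the support of $\nu$. The same is true if $g_1$ takes at most two values, because each value is then extreme, as in [16]. In both cases,

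$$
\|E_\nu g-g(y)\|=\sqrt2\,E_\nu|g_1-g_1(y)|\ge\sqrt2\,\mathrm{Var}_\nu\, g_1\ge\tfrac12\mathrm{Var}_\nu\, g .
$$

Theorem 1 applies with $\kappa=1/2$ and $q=1$. A monotone link has order at most $1$, so its exponent is an absolute constant. A response in $[0,1]$ reduces to this case by randomized rounding to a binary label.

Suppose next that $g_1$ is not monotone and takes at least three values. We claim that it is non-monotone on three points with distinct values. Take any non-monotone triple. If its values are not distinct, they are $(a,b,a)$. Take a point with a third value $a'$. By symmetry, assume that it lies before the middle point. Then the sequence $(a',b,a)$ occurs, and so does one of $(a',a,b)$ and $(a,a',b)$. These two sequences consist of the same three numbers and have different middle terms, so they cannot both be monotone. This proves the claim.

In such a triple, the median value occurs at the first or the last point. It is a proper mixture of the other two values, which both lie on one side of that point. Hence (1) fails, and Theorem 2 applies. ∎

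## 8 Conclusions and Future Work

In this paper, we determined which noise matrices, and more generally which links of finite order, allow distribution-free learning of an ordinal linear classifier in polynomial time. The deciding property is one-sided irreducibility. The algorithm does not need to know the link, and the matching hardness result rests on CLWE.

Two questions remain. First, the exponent in Theorem 1 grows quickly with $m$ and $r$, and we have not tried to optimize it. Second, we do not settle the problem for unordered classifiers $\arg\max_j w_j\cdot x$. Since these can realize any order of the classes, Corollary 1 shows that every row must be a vertex of the convex hull of the rows. Whether this suffices is open. With repeated rows, the question contains the learning of intersections of two halfspaces, for which we know of no polynomial-time algorithm; see [26] for recent progress.
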